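# Fully grown random forests are provably noise tolerant

Claude

*Autonomous unpublished manuscript*

## Abstract

A random forest grows each tree until it fits all of its training examples, including the corrupted ones. We determine how much adversarial noise it nevertheless tolerates. Suppose the distribution is weakly learnable with advantage $\gamma$ and each node examines $q$ features, one of which has no repeated values. Then the largest rate of nasty noise at which Breiman's algorithm is guaranteed error $\varepsilon$ is $\tilde\Theta(\varepsilon\gamma/\log q)$, regardless of the dimension $d$. The upper bound comes from a distribution-free theorem: a fully grown greedy tree has test error within logarithmic factors of the cost-complexity of its best pruning. Repeated values can lower the tolerance to $O(\varepsilon/d)$, and a single feature of pure noise restores it.

## 1 Introduction

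Random forests (Breiman, 2001) are among the most widely used classifiers. Each tree is built on a bootstrap sample. Each node draws $q$ of the $d$ features at random (the parameter `mtry`) and takes the threshold split among them that most reduces an impurity function. Splitting continues until every leaf is pure. Nothing is pruned, and the trees vote.

A forest therefore makes no attempt to ignore corrupted examples: each one that enters a tree ends in a leaf carrying its label. Yet forests do well on noisy data (Breiman, 2001; Wyner et al., 2017).

**Earlier guarantees.** Kearns and Mansour (1996) showed that impurity-based tree learners are boosting algorithms. Blanc, Lange, Malik, and Tan (2022) showed that these learners reach error $\varepsilon$ under nasty noise of rate $O(\varepsilon\gamma)$, where $\gamma$ is the weak learning advantage. They asked whether ensembles such as random forests have similar guarantees.

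The obstacle is the bottom of the tree. Their analysis needs a sample much larger than the tree, so that split statistics are accurate. The last splits of a fully grown tree are decided by a handful of examples, any of which may be adversarial. Statistical analyses of forests largely avoid this regime too. They limit the depth (Chi et al., 2022; Klusowski and Tian, 2024), use subsamples of size $o(n)$ (Scornet et al., 2015; Wager and Athey, 2018), or choose splits without the labels (Arnould et al., 2023). We know of no earlier distribution-free bound on the cost of growing a greedy tree to purity, even under random label noise.

### 1.1 Our contributions

We analyze Breiman's algorithm with its bootstrap, feature sampling, greedy splits and pure leaves. The upper bounds cover the Gini, entropy and Kearns–Mansour impurity functions.

Call a run *tie-free* if every node examines at least one feature that has no repeated values in the training set. This holds automatically for continuous features under adversarial label noise. It holds for every distribution and every adversary once the learner appends a random dummy feature (Section 2.3).

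**Theorem 1.1** (Growing to purity costs only logarithmic factors; see Theorem 3.1). *Let $T$ be a fully grown tree from a tie-free run on $n$ examples with nasty noise of rate $\eta$. For every distribution, with high probability $T$ has test error $\tilde O(\alpha\log q)$, where*
$$\alpha=\eta+\min_{\text{prunings }P\text{ of }T}\Big(\text{training error of }P+\frac{\mathrm{size}(P)}{n}\Big).$$

The minimum is the cost-complexity objective of CART pruning. No weak learning is assumed, so any result showing that the top of a greedy tree has small error now extends to the whole tree and to the forest. In the language of Mallinar et al. (2022), overfitting is *tempered*.

The key fact is deterministic. If $k\ge1$ of the $n$ examples have the minority label, then the fully grown tree has $O(k\log(en/k))$ leaves, however the examples are arranged.

Theorem 1.1 lets us answer the question of Blanc et al. for random forests.

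**Theorem 1.2** (Random forests tolerate nasty noise; see Theorem 4.1). *Suppose the distribution is weakly learnable with advantage $\gamma$ and runs are tie-free. There is a rate $\eta=\tilde\Omega(\varepsilon\gamma/\log q)$ such that, for all large enough $n$, a random forest with any number of trees has expected error at most $\varepsilon$ under $\eta$-nasty noise.*

**Tightness.** The factor $\log q$ does not appear for trees that stop early. For forests it is necessary, and it multiplies the factor $1/\gamma$.

**Theorem 1.3** (Matching lower bound; see Theorem 5.1). *Let $\varepsilon\le0.9$. For all large enough $q$ and $n$, there is a distribution meeting the hypotheses of Theorem 1.2 on which nasty noise of rate $O(\varepsilon\gamma/\log q)$ forces a Gini forest to have expected error at least $\varepsilon$, however many trees it has.*

The two rates differ only by logarithmic factors in $1/\varepsilon$. The lower bound does not rely on adversarial tie-breaking. Together the theorems give a sharp form to the thesis that feature sampling acts as regularization (Mentch and Zhou, 2020).

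**The role of repeated values.** Tie-freeness cannot be dropped.

**Theorem 1.4** (Ties cost an exponential factor; see Theorem 6.1). *With arbitrary ties, random forests tolerate nasty noise of rate $\Omega(\varepsilon\gamma/(d\log(2d/\varepsilon)))$. Label noise of rate $O(\varepsilon/d)$ can force error $\varepsilon$, even for a constant target.*

Thus one feature carrying no information improves the dependence on $d$ exponentially. Appendix A covers further related work.

## 2 Preliminaries

**Notation.** Let $\mathcal D$ be a distribution over $\mathbb R^d\times\{0,1\}$, and let $\mathrm{error}(f)=\Pr_{\mathcal D}[f(x)\ne y]$. Splits are thresholds $\mathbb 1[x_j\ge z]$. Any finite class of splitting functions is a special case, since each function can be made a binary feature. A *box* is an intersection of sets $\{x_j\ge z\}$ and $\{x_j<z\}$.

In asymptotic statements $\log q$ means $\ln(2q)$, and tildes hide logarithmic factors in $1/\varepsilon$ or $1/\alpha$ only. Constants may depend on the impurity function.

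### 2.1 Impurity functions and random forests

**Definition 2.1** (Regular impurity function). Let $G:[0,1]\to[0,1]$ be continuous, symmetric about $1/2$ and twice differentiable on $(0,1)$, with $G(0)=0$ and $G(1/2)=1$. It is *regular* if there are constants $\sigma>0$ and $\kappa\ge1$ such that $G''\le-\sigma$ and
$$G(p')/p'<G(p)+(1-p)G'(p)\qquad\text{whenever }0<\kappa p<p'\le1.\tag{1}$$

The standard choices are regular. Up to normalization, the two sides of (1) are as follows.

| $G$ | left side | right side | $\kappa$ |
|---|---|---|---|
| Gini | $1-p'$ | $(1-p)^2$ | $2$ |
| entropy | at most $\ln(e/p')$ | $\ln(1/p)$ | $e$ |
| $2\sqrt{p(1-p)}$ | $2\sqrt{(1-p')/p'}$ | $\sqrt{(1-p)/p}$ | $4$ |

We fix a regular $G$ throughout. A node whose two labels have weights $a$ and $b$ has *cost* $\varphi(a,b)=(a+b)G(p)$, where $p=b/(a+b)$. The cost of a split is the total cost of its children. The function $\varphi$ is concave and homogeneous, so a split never costs more than its node. The partial derivatives depend only on $p$:
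$$\varphi_a(p)=G(p)-pG'(p),\qquad \varphi_b(p)=G(p)+(1-p)G'(p).$$
The function $\varphi_a$ is positive and strictly increasing in $p$. Hence $\varphi(\cdot,b)$ is strictly increasing and strictly concave when $b>0$.

> **GrowTree**, given $n$ examples:
>
> 1. Draw $n$ indices with replacement. The *weight* $w_i$ of example $i$ is the number of times it is drawn. Discard examples of weight zero.
> 2. While some leaf holds both labels and some feature varies on it:
>    - Draw $q$ distinct *candidate* features uniformly at random. Redraw if none varies on the leaf.
>    - Each candidate that varies *nominates* its cheapest split, with the threshold midway between two consecutive values at the leaf. Among equals it takes the lowest threshold.
>    - Split the leaf by the cheapest nominee. Among equals take the first drawn.
> 3. Label each leaf by weighted majority.
>
> **Figure 1.** A random forest is the majority vote of independent runs of GrowTree.

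Everything below also holds with all $w_i=1$. Taking $q=d$ then gives unpruned CART.

A *pruning* $P$ of $T$ turns some nodes of $T$ into leaves, labeled by weighted majority. We write $|P|$ for its number of leaves and $K(P)$ for the weight of the training examples that it misclassifies.

### 2.2 Weak learning

**Definition 2.2.** $\mathcal D$ is *$(\gamma,\rho)$-weakly learnable* if the following holds for every box $R$ in which both labels have positive probability. With probability at least $\rho$, a random set of candidates contains a feature with a threshold function $h$ such that
$$\big|\Pr[h(x)=1\mid x\in R,\,y=1]-\Pr[h(x)=1\mid x\in R,\,y=0]\big|\ge\gamma.\tag{2}$$

Inequality (2) says that $|\mathrm{Cov}(h,y)|\ge\gamma\,\mathrm{Var}(y)$ on $R$. So the assumption of Blanc et al. (2022), for thresholds and their complements, gives Definition 2.2 with $\rho=q/d$. The value of $\rho$ affects only the sample size.

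### 2.3 Nasty noise and ties

Under *$\eta$-nasty noise* (Bshouty et al., 2002), an adversary sees a sample $S\sim\mathcal D^n$ and replaces up to $\eta n$ examples by arbitrary ones. The learner receives the result $\hat S$ and then tosses its coins.

**Definition 2.3.** Runs are *tie-free* if, almost surely, every draw of candidates includes a feature that takes $n$ distinct values on $\hat S$.

The learner can always arrange this. It appends to each training and test point an independent uniform value in $[0,1]$, and makes this *dummy feature* an extra candidate at every node. Independence preserves Definition 2.2. Our upper bounds allow for the extra candidate.

## 3 Proof of Theorem 1.1: Growing to purity costs only logarithmic factors

For $\alpha\in(0,1]$ define
$$\Phi(\alpha)=\beta\ln(e/\beta),\qquad\text{where }\beta=\min\{1,\ \alpha\ln(8q/\alpha)\},$$
and set $\Phi(\alpha)=1$ for $\alpha>1$. The function $\Phi$ is concave and nondecreasing.

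**Theorem 3.1** (Formal version of Theorem 1.1). *Let $\mathcal D$ be any distribution, and let $T$ be the output of GrowTree under $\eta$-nasty noise. If runs are tie-free, then with probability at least $1-\delta$, every pruning $P$ of $T$ satisfies*
$$\mathrm{error}(T)\le O(\Phi(\alpha)),\qquad\text{where }\alpha=\eta+\frac{K(P)+|P|+\ln(1/\delta)}{n}.$$

Fix a pruning $P$. An example is *dissenting* if $P$ misclassifies it, and *agreeing* otherwise. At or below a leaf of $P$, these are the two label classes. A split there is a *peel* if one child has no dissenting example.

There are at most $K(P)$ splits there that are not peels, since each separates dissenting examples. The danger is a long sequence of small peels. These could remove the agreeing examples one at a time and leave a large region to the dissenting ones. Our main lemma rules this out.

**Lemma 3.2** (Greedy peels are large). *Suppose a tie-free run chooses a peel. Let $j$ be the weight of the child with no dissenting example. Let the other child have total weight $m'$ and dissenting weight $b$. Then $j\ge m'/(2\kappa b)$.*

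*Proof.* Let $a$ be the agreeing weight of the node, so the peel costs $\varphi(a-j,b)$. Put $p=b/m'$ and $p'=1/(j+1)$. Since $j\ge1$, it suffices to show that $p'\le\kappa p$. Suppose instead that $p'>\kappa p$. Then $p<1/2$, and so $j<a$.

Sort the node by a candidate with no repeated values. Let $w\ge1$ be the weight of the first dissenting example, and let $i\ge0$ be the total weight before it. We have $i\le j$, since otherwise splitting just before this example is a cheaper peel. Define
$$F(t)=\varphi(i,t)+\varphi(a-i,b-t),\qquad 0\le t\le w.$$
Splitting just after this example is allowed, because $i<a$, and it costs $F(w)$.

The tangent plane to $\varphi$ at $(a-j,b)$ gives
$$\varphi(a-i,b-1)\le\varphi(a-j,b)+(j-i)\varphi_a(p)-\varphi_b(p).$$
Since $\varphi_a(p)\le\varphi_a(p')$, the tangent at $(j,1)$ gives
$$\varphi(i,1)+(j-i)\varphi_a(p)\le\varphi(j,1)=G(p')/p'.$$
Adding these inequalities and using (1),
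$$F(1)<\varphi(a-j,b)\le\varphi(a-i,b)=F(0).$$
Because $F$ is concave, $F(1)<F(0)$ implies $F(w)\le F(1)$. So this split is strictly cheaper than the chosen peel, a contradiction. ∎

For $\theta\in(0,1]$, call a node at or below a leaf of $P$ *dense* if more than a $\theta$ fraction of its weight is dissenting. Let $T_\theta$ be $T$ cut off at the first dense node on each path. Define $\psi(p)=p\ln(e\theta/p)$ for $p\le\theta$, and $\psi(p)=\theta$ for $p\ge\theta$. This function is nonnegative, nondecreasing and concave.

**Lemma 3.3** (Fully grown trees are small). *In a tie-free run, $T_\theta$ has at most $|P|+2K+(2\kappa+1)\,n\,\psi(K/n)$ splits, where $K=K(P)$.*

*Proof.* Fewer than $|P|$ splits belong to $P$. Among the others, at most $K$ are not peels. At most $K$ are peels with a dense child, because the dense leaves of $T_\theta$ contain disjoint nonempty sets of dissenting examples.

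To count the remaining peels, give a node of weight $m$ and dissenting weight $b$ the potential $m\psi(b/m)$. By concavity, the leaves of $P$ have total potential at most $n\psi(K/n)$, and no split increases the total. By Lemma 3.2, a peel at a non-dense node with no dense child decreases it by
$$b\ln\frac{m}{m'}\ge b\ln\Big(1+\frac1{2\kappa b}\Big)\ge\frac1{2\kappa+1}.\qquad∎$$

Taking $\theta=1$ and $P$ to be the root gives the bound $O(k\log(en/k))$ from the introduction.

Next we turn size into generalization. We use the relative deviation bound of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a class of events with growth function $\Pi$ and $N$ independent samples, it implies that with probability $1-\delta$ every event has probability at most twice its empirical frequency plus $4\ln(4\Pi(2N)/\delta)/N$.

**Lemma 3.4** (Generalization with restricted candidates). *Fix a set of at most $2q$ features for each position of the infinite binary tree. Let $\mathcal F_s$ consist of the trees with at most $s$ splits that respect these sets, with arbitrary thresholds and leaf labels in $\{0,1,\bot\}$. The label $\bot$ always counts as a mistake. Draw between $n/2$ and $n$ independent examples. With probability $1-\delta/2$, for every $s\ge1$, each $f\in\mathcal F_s$ that makes $M$ mistakes on them has*
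$$\mathrm{error}(f)\le O\Big(\frac{M+s\ln\big(2q(n+s)/s\big)+\ln(1/\delta)}{n}\Big).$$

*Proof.* Fix $2n$ points. A tree with exactly $s$ splits has at most $4^s$ shapes, $(2q)^s$ choices of features and $3^{s+1}$ labelings. Given these, the numbers of points in the leaves determine how many points go left at each node. From the root down, they therefore determine which points go left. There are $\binom{2n+s}{s}$ choices of these numbers.

So $\ln\Pi(2n)=O(s\ln(2q(n+s)/s))$ for $\mathcal F_s$. Apply the relative deviation bound with failure probability $\delta/(2s(s+1))$ for each $s$. ∎

*Proof of Theorem 3.1.* Draw the weights, and the candidates for every position, in advance. Let $I=\{i:w_i\ge1\}$. Since $\mathbb E|I|\ge(1-1/e)n$, McDiarmid's inequality gives $|I|\ge n/2$ except with probability $e^{-n/30}$. We may assume this is at most $\delta/2$, as otherwise $\alpha\ge1/30$ and the theorem is trivial.

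The coins are independent of $S$. So Lemma 3.4 applies to the *uncorrupted* examples indexed by $I$. Assume its conclusion.

Fix $P$. We may assume $\alpha\le1$ and $\beta<1$. Take $\theta=1/\ln(8q/\alpha)<1/2$, so that $\beta=\alpha/\theta$. Let $f$ be $T_\theta$ with its dense leaves labeled $\bot$. Every other leaf of $f$ is a pure leaf of $T$, and so $\mathrm{error}(T)\le\mathrm{error}(f)$.

If $f$ errs on example $i\in I$ of $S$, then that example was replaced by the adversary or lies in a dense leaf. There are at most $\eta n+K(P)/\theta\le\beta n$ such indices.

Since $\psi(K(P)/n)\le\psi(\alpha)=\alpha\ln(e/\beta)$, Lemma 3.3 puts $f$ in $\mathcal F_s$ for an $s$ with $\alpha n\le s\le O(\alpha n\ln(e/\beta))$. Then $2q(n+s)/s\le4q/\alpha$, and Lemma 3.4 gives $\mathrm{error}(f)=O(\beta\ln(e/\beta))$. ∎

**Remark 3.5** (CART). Suppose $G$ is Gini, $q=d$, and no feature has repeated values. A chosen peel extends up to the first dissenting example along its feature, so that example is extreme in the remaining child. If this child is not dense and $\theta\le1/2$, splitting the example off saves at least $\varphi_b(p)=4(1-p)^2\ge1$. The greedy split of the child saves at least as much. The leaves of $P$ cost at most $4K$ in total, so $T_\theta$ has at most $|P|+6K$ splits.

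The bound of Theorem 3.1 then improves to $O(\alpha\ln(8d/\alpha))$. By Theorem 5.1(b), this is optimal up to a constant factor for large $d$.

## 4 Proof of Theorem 1.2: Random forests tolerate nasty noise

**Theorem 4.1** (Formal version of Theorem 1.2). *Let $\mathcal D$ be $(\gamma,\rho)$-weakly learnable and let $\varepsilon\in(0,1)$. For a small enough constant $c_0>0$, put*
$$\alpha=\frac{c_0\,\varepsilon}{\ln(2/\varepsilon)\ln(2q/\varepsilon)},\qquad k=1+\Big\lceil\frac{32\,G(\alpha)}{\rho\sigma\gamma^2\alpha^2}\Big\rceil.$$
*Suppose $\eta\le\gamma\alpha/32$, $n\ge2^{O(k)}\ln(2d)$, and runs are tie-free. Then a random forest with any number of trees has expected error at most $\varepsilon$ under $\eta$-nasty noise.*

For Gini the required sample size is $(2q)^{\tilde O(1/(\rho\gamma^2\varepsilon))}\ln(2d)$.

By Theorem 3.1, we only need one good pruning. The next lemma supplies it by running the boosting argument of Kearns and Mansour (1996) and Blanc et al. (2022) one level at a time. It does not use tie-freeness.

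**Lemma 4.2** (The top of the tree is accurate). *Let $\alpha\in(0,1/2]$ be arbitrary, and let $\mathcal D,k,\eta,n$ be as in Theorem 4.1. Let $P_i$ be the pruning of $T$ at depth $i$. Then $\mathbb E[K(P_k)]\le\alpha n$.*

*Proof.* Let $\mathcal E$ and $\hat{\mathcal E}$ put mass $w_i/n$ on the $i$th example of $S$ and $\hat S$ respectively. The weights are independent of the corruption. So the measure $\nu=|\hat{\mathcal E}-\mathcal E|$ has expected total mass at most $2\eta$.

Let $\tau$ be the supremum of $|\mathcal E(R\times\{y\})-\mathcal D(R\times\{y\})|$ over labels $y$ and boxes $R$ defined by at most $k$ thresholds. The VC inequality, applied to the sample and then to the bootstrap, gives $\mathbb E\tau=O(\sqrt{k\ln(2nd)/n})$. Our bound on $n$ ensures $2^k\,\mathbb E\tau\le\gamma\alpha/16$.

For a node $v$ with box $R$, let $e_v=\nu(R\times\{0,1\})+\tau$. For each $i<k$, summing over the leaves of $P_i$ gives
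$$\mathbb E\sum_v e_v\le\gamma\alpha/8.\tag{3}$$

Consider one such leaf $v$. Let $a,b$ be the $\hat{\mathcal E}$-masses of its two labels, and put $m_v=a+b$ and $\mu_v=\min\{a,b\}$. Suppose $\gamma\mu_v>4e_v$. Then both labels have positive $\mathcal D$-probability in $R$. So with probability at least $\rho$, the candidates at $v$ offer an $h$ satisfying (2).

Passing from $\mathcal D$ to $\hat{\mathcal E}$ changes each conditional probability in (2) by at most $2e_v/\mu_v$. Under $\hat{\mathcal E}$, the two therefore differ by some $\lambda\ge\gamma-4e_v/\mu_v>0$.

Let $h$ create children of masses $m_0,m_1$ and label-1 fractions $p_0,p_1$, and let $p$ be the label-1 fraction at $v$. Then $m_0|p_0-p|=m_1|p_1-p|=ab\lambda/m_v\ge\mu_v\lambda/2$. Since $G''\le-\sigma$, the split lowers the cost (divided by $n$) by at least
$$\frac\sigma2\sum_{u\in\{0,1\}}m_u(p_u-p)^2\ \ge\ \frac\sigma2\cdot\frac{(\gamma\mu_v-4e_v)^2}{m_v}.$$
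The greedy split does at least as well.

Let $\varepsilon_i=\mathbb E[K(P_i)]/n=\mathbb E\sum_v\mu_v$, which is nonincreasing in $i$. Let $\Gamma_i$ be the expected total cost of the leaves of $P_i$, divided by $n$. If $\varepsilon_i\ge\alpha$, then Cauchy–Schwarz, Jensen's inequality and (3) give
$$\Gamma_i-\Gamma_{i+1}\ \ge\ \frac{\rho\sigma}2\,\mathbb E\sum_v\frac{(\gamma\mu_v-4e_v)_+^2}{m_v}\ \ge\ \frac{\rho\sigma\gamma^2\varepsilon_i^2}{8}.$$
Concavity also gives $\Gamma_i\le G(\varepsilon_i)\le\varepsilon_iG(\alpha)/\alpha$.

Hence, for each $l\ge0$, at most $16\cdot2^{-l}G(\alpha)/(\rho\sigma\gamma^2\alpha^2)$ levels $i<k$ have $\varepsilon_i\in[2^l\alpha,2^{l+1}\alpha)$. These counts sum to less than $k$, so $\varepsilon_k<\alpha$. ∎

*Proof of Theorem 4.1.* Apply Theorem 3.1 to $P_k$ with $\delta=1/n$. Our bound on $n$ ensures $(2^k+\ln n)/n\le\alpha$. By Lemma 4.2 and the concavity of $\Phi$,
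$$\mathbb E[\mathrm{error}(T)]\le O(\Phi(3\alpha))+1/n\le\varepsilon/2$$
when $c_0$ is small enough. The forest errs only where at least half of its trees do, so its expected error is at most $\varepsilon$. ∎

**Remark 4.3** (Monotone targets). Let the features follow a product distribution on $\{\pm1\}^d$, and let the target be a monotone decision tree of size $s$. Using the inequality of O'Donnell et al. (2005), Blanc et al. (2022, Section 5) show that weak learning holds with $\gamma=\Omega(1/\log s)$. So a forest with a dummy feature learns such targets under nasty noise of rate $\tilde\Omega(\varepsilon/(\log s\cdot\log q))$.

## 5 Proof of Theorem 1.3: The noise rate is tight

**Theorem 5.1** (Formal version of Theorem 1.3). *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,0.9]$ and $\gamma\in(0,1/2]$ there is a $q_0$ such that, for all $d\ge q\ge q_0$ and all large enough $n$, both of the following exist:*

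*(a) for the Gini impurity, a $(\gamma,q/d)$-weakly learnable distribution and a nasty adversary of rate at most $C\varepsilon\gamma/\ln q$;*

*(b) for every regular impurity, a distribution with continuous features and a constant label, and an adversary that flips at most a $C\varepsilon/\ln q$ fraction of the labels.*

*In each case runs are tie-free, and a forest with any number of trees has expected error at least $\varepsilon$.*

**Proof idea.** The data form many clusters. Each has a few label-1 "cores" and about $\log q$ label-0 "victims". Among $q$ features, some will by chance have every sampled victim of a cluster at an unlikely value. The greedy rule prefers exactly these features, and they send almost all fresh victims to the leaf of the cores.

For part (a), we add $1/\gamma$ signal features that make the distribution weakly learnable. As in the lower bound of Blanc et al. (2022), a small mass of extreme points cancels all of their correlations at once. We must also show that sampling fluctuations do not lead the tree to these features.

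**The construction.** Let $r$ be a large absolute constant. Below, $o(1)$ refers to $q\to\infty$ with $\varepsilon,\gamma,r$ fixed, uniformly in $d$ and $n$.

Put $g=\lfloor1/\gamma\rfloor$ and $m=\ln q/(8\ln100)$. Choose a power of two $N$ such that $L=n/N$ satisfies $m\le1.05\,\varepsilon L<2m$. Thus $L=\Theta(\ln q/\varepsilon)$.

For $c\in\{0,\dots,N-1\}$, let $s_i(c)\in\{\pm1\}$ encode the $i$th binary digit of $c$, starting from the least significant. Set
$$r_c=r\Big(1+\frac1{13}\sum_{0\le i<\log_2N}2^{-i/4}s_i(c)\Big)\in[r/2,\,3r/2].$$
An example has a cluster $c$ and one of three types.

| type | probability | label | $z_j$, independently for each $j$ |
|---|---|---|---|
| core | $r_c/n$ | 1 | $0$ |
| victim | $1.05\,\varepsilon L/n$ | 0 | $1$ with probability $0.01$, otherwise $-1$ |
| guard | $(L-r-1.05\,\varepsilon L)/n$ | 0 | $1$ |

There are $d-g$ *position features* $x_j=100c+(-1)^j(z_j+u_j)$, where the $u_j$ are independent and uniform in $[0,0.1]$. The other $g$ features are binary *signal features*. On a core they are all $0$. On any other example, one uniformly random signal feature is $1$ and the rest are $0$. Since $q>g$, every draw of candidates contains a position feature, so runs are tie-free.

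This distribution is $(\gamma,q/d)$-weakly learnable. In a box with both labels, some signal feature equals $1$ on at least a $1/g$ fraction of the label-0 mass, and it equals $0$ on all the label-1 mass.

The adversary selects each core independently with probability $1/g$ and sets all its signal features to $1$. For large $n$, this stays within the budget $\eta=2r/(gL)=O(\varepsilon\gamma/\ln q)$ except with probability $o(1)$. We analyze the adversary without the budget and add this failure probability at the end.

After corruption, each single signal feature takes independent Bernoulli$(1/g)$ values on the $n$ examples. These values are independent of the clusters, types and position features.

Let $T^\circ$ be the tree grown with the same weights and candidates as $T$, but ignoring the signal features. We first analyze $T^\circ$. We will use that the bootstrap weight of an event of probability $\pi$ has mean $n\pi$ and variance at most $2n\pi$.

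A split *cuts* cluster $c$ if it sends examples of $c$ to both children. A position feature $j$ is *perfect* for $c$ if every sampled victim of $c$ has $z_j=1$. Call $c$ *nice* if:

- the bootstrap sample contains a core and a guard of $c$; and
- whenever $T^\circ$ cuts $c$, the candidates include a perfect feature for $c$ of each parity.

**Lemma 5.2.** *A uniformly random cluster is nice with probability $1-O(1/r)-o(1)$.*

*Proof.* By Chebyshev's inequality, the first condition fails with probability $O(1/r)+o(1)$.

With probability $1-o(1)$, the sample has at most $4m$ victims of $c$. The position features are then perfect independently, each with probability at least $100^{-4m}=q^{-1/2}$. So with probability $1-o(1)$ the cluster is *rich*: it has at least $d/(4\sqrt q)$ perfect features of each parity.

Condition on a node of $T^\circ$ before its candidates are drawn. The nominee of each position feature $j$ is determined, and it cuts at most one cluster $c(j)$. Given that $j$ is a candidate, the other $q-1$ candidates are uniform. So the probability that some candidate $j$ has a rich $c(j)$ that lacks a perfect candidate of one parity is at most
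$$2q\big(1-1/(5\sqrt q)\big)^{q-1}=e^{-\Omega(\sqrt q)}.$$
There are fewer than $n=NL$ internal nodes. The expected number of rich clusters violating the second condition is therefore $o(N)$. ∎

**Lemma 5.3.** *If $c$ is nice, then $T^\circ$ never separates two examples of $c$ with the same label. Moreover, a fresh victim of $c$ follows the cores of $c$ to their leaf with probability at least $0.99$.*

*Proof.* Consider a node at which $c$ is cut. Let $(a,b)$ be the label-0 and label-1 weights of $c$ there. Let $(A,B)$ and $(A',B')$ be those of the lower and higher clusters. All position features order the clusters in the same way. So a split through $c$ that sends weights $(s,t)$ of $c$ to the left costs
$$F(s,t)=\varphi(A+s,B+t)+\varphi(A'+a-s,B'+b-t).$$
The node holds both labels, so $F$ is strictly concave in each variable. Its minimizers on $[0,a]\times[0,b]$ are therefore corners.

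Each of the corners $(0,0)$ and $(a,b)$ is either an available split or has the cost of the unsplit node. In both cases it costs at least as much as the chosen split. At the first cut of $c$, the perfect features make $(0,b)$ and $(a,0)$ available too. The chosen split is therefore a minimizer. Since it cuts $c$, it separates the cores from the rest of $c$.

At later nodes $a=0$ or $b=0$. The only corners are then $(0,0)$ and $(a,b)$, so $c$ is not cut again.

Now follow the path of the cores. Where $c$ is not cut, the threshold is more than $40$ away from $100c$, so a fresh victim stays with them. At the one cut, on feature $j$, the threshold lies between a core and a guard. A fresh victim with $z_j=-1$ thus goes with the cores. ∎

The variation in $r_c$ gives the position features a signal at every scale. That signal beats the fluctuations of the signal features, as we prove in Appendix B.

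**Lemma 5.4.** *Let $G$ be Gini and fix $c$. Except with probability $O(1/r)+o(1)$, the following holds. If $c$ and its neighboring clusters are nice, then $T$ and $T^\circ$ make the same splits along the path of the cores of $c$.*

*Proof of Theorem 5.1.* The cluster of a fresh victim is uniform. By Lemmas 5.2–5.4, a tree labels the victim correctly with probability at most $0.01+O(1/r)+o(1)$. This is at most $0.02$ for large $r$ and $q_0$. By Markov's inequality, the forest labels it correctly with probability at most $0.04$. Victims have total mass $1.05\,\varepsilon$, so the expected error is at least $0.96\cdot1.05\,\varepsilon>\varepsilon$. This proves (a).

For (b), use $d$ position features and no signal features, and give every example the label $0$. The adversary flips the labels of the cores, with budget $2r/L=O(\varepsilon/\ln q)$. Now $T=T^\circ$, and Lemmas 5.2 and 5.3 hold for every regular impurity. The same calculation applies. ∎

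## 6 Proof of Theorem 1.4: The price of ties

**Theorem 6.1** (Formal version of Theorem 1.4).

*(a) Theorem 4.1 holds without tie-freeness if $\alpha$ is replaced by $c_0\varepsilon/(d\ln(2d/\varepsilon))$.*

*(b) Let $\varepsilon\le0.9$ and $1\le q\le d$, with $d$ and then $n$ large enough. There is a distribution with a constant label on which flipping an $O(\varepsilon/d)$ fraction of the labels forces every random forest to have expected error at least $\varepsilon$.*

*Proof.* (a) Fix a pruning $P$ and let $K=K(P)$. A larger peel is cheaper than a smaller one. So after a peel at one end of a feature, a dissenting example attains the extreme value at that end. That end cannot be peeled again until a split that is not a peel occurs. Hence a sequence of consecutive peels has length at most $2d$.

Each maximal sequence starts at a leaf of $P$ holding a dissenting example, or at a child of a split that is not a peel. There are at most $3K$ such nodes. So $T$ has at most $|P|+7dK$ splits, and it misclassifies training weight at most $K$.

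Apply Lemma 3.4 to $T$ as in the proof of Theorem 3.1, allowing all $d$ features and taking $\delta=1/n$. Except with probability $1/n+e^{-n/30}$, this gives
$$\mathrm{error}(T)=O\big(d\alpha'\ln(4/\alpha')\big),\qquad\alpha'=\min\{1,\ \eta+(K+|P|+\ln n)/n\}.$$
This bound is concave and increasing in $\alpha'$. For $P=P_k$, Lemma 4.2 gives $\mathbb E\alpha'\le3\alpha$. We conclude as in Theorem 4.1.

(b) Use $N=\lceil105\,\varepsilon n/d\rceil$ clusters, and let $\mathbf 1$ be the all-ones vector. Victims have total mass $1.05\,\varepsilon$, spread uniformly over the points $100c\mathbf 1+e_i$ for $0\le c<N$ and $i\in[d]$. Each core point $100c\mathbf 1$ has mass $200/n$. The remaining mass is at $-100\cdot\mathbf 1$. All labels are $0$. The adversary flips the labels of the cores, which form an $O(\varepsilon/d)$ fraction of the sample with probability tending to $1$.

Consider a fresh victim $100c\mathbf 1+e_i$. With probability at least $0.98$, it does not occur in the sample and the bootstrap contains a core of $c$. The victim differs from that core only in feature $i$, and no training example has $x_i=100c+1$. So no midpoint threshold on the path of the core separates the two. The leaf of the core is pure or holds only copies of the core, so its label is $1$. Markov's inequality completes the proof as before. ∎

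## 7 Conclusion

The greedy splitting rule keeps a fully grown tree small, provided it always has a tie-free feature to compare against. This is enough to make random forests tolerate nasty noise of rate $\tilde\Theta(\varepsilon\gamma/\log q)$, and no number of trees improves that rate in the worst case.

Several questions remain. Our hard distributions depend on $n$ and have strongly dependent features, so independent features may allow more noise. We have not optimized the sample size in Theorem 4.1, which is exponential in $1/\rho$. Finally, Blanc et al. also asked about XGBoost, which our results do not address.

## A Further related work

**Interpolation.** Tempered overfitting is classical for the nearest neighbor rule (Cover and Hart, 1967). Manoj and Srebro (2023) prove it for the shortest interpolating program by a compression argument. Our argument is also one of compression, but a greedy learner does not minimize size, so we must prove that its tree is small.

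Deep forests can be inconsistent (Tang et al., 2018; arXiv:2612.06569). Theorem 3.1 limits their classification error even then. Ghosh et al. (2017) study greedy trees under symmetric label noise when nodes contain many examples.

**Greedy splits.** Concavity arguments that locate optimal splits go back to Fayyad and Irani (1992) and Breiman (1996). The tendency of CART to split near the ends of a feature is known as end-cut preference (Breiman et al., 1984; Ishwaran, 2015). Lemma 3.2 uses such a split as a competitor. Leboeuf et al. (2020) study the growth functions of trees.

Chance separation by one of many features, which drives Theorem 5.1, is studied at the root for small samples in arXiv:2612.41815. In our construction it persists for arbitrarily large $n$.

**Noise features.** Mentch and Zhou (2022) observed that adding noise features can improve bagging, and arXiv:2612.13104 gives a population-level analysis. Theorems 4.1 and 6.1 exhibit a different mechanism, for which one such feature suffices.

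## B Proof of Lemma 5.4

Let $\zeta=10^{-5}$. A *block of level $i$* consists of $2^i$ consecutive clusters starting at a multiple of $2^i$. Assume that, for every $i$, each level-$i$ block within distance $10\cdot2^i$ of $c$ has both label weights within a factor $1\pm\zeta2^{-i/4}$ of their means. There are $O(1)$ such blocks per level. By Chebyshev's inequality, the assumption fails with probability $\sum_iO(2^{-i/2}/r)=O(1/r)$.

Suppose $c$ and its neighbors are nice. Let $v$ be an internal node of $T^\circ$ on the path of the cores of $c$. Let $A$ and $B$ be its label-0 and label-1 weights, and let $\ell$ be the number of clusters from its lowest to its highest. The clusters strictly between these two lie entirely in $v$; call them *inner*.

**Weights at $v$.** Two blocks of level $\lceil\log_2\ell\rceil$ cover $v$, so $B\le7r\ell$. We also have $A\ge L\ell/10$, by two cases.

- If $\ell\ge6$, let $i$ be the largest integer with $2^{i+2}\le\ell-2$. Then $\ell\le10\cdot2^i$, and the inner clusters contain a block of level $i+1$. Hence $A\ge L2^i$.
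- If $\ell\le5$, take a label-0 example in $v$. If it belongs to $c$ or a neighbor, Lemma 5.3 puts all label-0 examples of that cluster in $v$. Otherwise a neighbor of $c$ is inner. Either way $A\ge L/2$.

In particular $B/A\le70r/L\le1$.

For a set $U$ of examples in $v$ with label weights $A_U,B_U$, define $D(U)=B_U-(B/A)A_U$. Write $M=A+B$ and $M_U=A_U+B_U$. Splitting off $U$ lowers the Gini cost by $4A^2/M$ times
$$\mathrm{score}(U)=\frac{D(U)^2}{M_U(M-M_U)}.$$

**Position features.** We claim that every position feature has a prefix $U$ with $|D(U)|\ge r\ell^{3/4}/200$.

If $\ell\le5$, note that the cores of $c$ are consecutive and weigh at least $r/3$. So one of the prefixes ending just before or just after them has $|D|\ge r/6$.

If $\ell\ge6$, let $I,I'$ be the two halves of the level-$(i+1)$ block above. Their mean label-0 weights are equal, and their mean label-1 weights differ by $\frac2{13}r2^{3i/4}$. Therefore
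$$|D(I)-D(I')|\ge\Big(\frac2{13}-3\zeta-140\zeta\Big)r2^{3i/4}\ge\frac{r2^{3i/4}}8.$$
The left side is a second difference of $D$ over three prefixes. One of them has $|D|\ge r2^{3i/4}/32$, which proves the claim.

A prefix with $D\neq0$ is neither empty nor all of $v$, so it defines a split. Since $M_U(M-M_U)\le M^2/4\le A^2$, every position feature has a split with
$$\mathrm{score}\ge\frac{r^2\ell^{3/2}}{200^2A^2}.\tag{4}$$

**Signal features.** Let $U$ be the set of examples in $v$ on which a given signal feature equals $1$. Put $X_v=B_U-B/g$ and $Y_v=A_U-A/g$. Then $D(U)=X_v-(B/A)Y_v$, and $X_v$ is the same for all signal features.

Condition on everything except the signal features, which fixes $T^\circ$. For each $k\ge0$, the nodes on the path with $2^k\le\ell<2^{k+1}$ are nested and lie within distance $2^{k+1}$ of $c$. Along these nodes, $X_v$ and $Y_v$ are partial sums of independent centered variables. Since $\mathbb Ew_i^2\le2$, the expected total variances are $O(r2^k/g)$ and $O(L2^k/g)$ respectively.

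Apply Kolmogorov's maximal inequality and sum over $k$. For $Y_v$, also sum over the $g$ signal features. Except with probability $O(1/r)+O(g^2/L)=O(1/r)+o(1)$, all nodes on the path and all signal features satisfy
$$|X_v|\le\zeta r\ell^{3/4}/\sqrt g,\qquad|Y_v|\le\zeta L\ell^{3/4}/g\le A/(2g).$$
It follows that $|D(U)|\le71\zeta r\ell^{3/4}/\sqrt g$. Also $M_U\ge A/(2g)$, and $M-M_U\ge A/4$ because $g\ge2$. So
$$\mathrm{score}(U)\le8(71\zeta)^2\,\frac{r^2\ell^{3/2}}{A^2},$$
which is strictly smaller than (4).

Every draw of candidates contains a position feature, so no signal feature can win at $v$. By induction from the root, $T$ and $T^\circ$ make the same splits along the path. ∎
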